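# A Short Proof of the Entrywise Guarantee for Spectral Learning from Human Response Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rasch model is a basic model of binary response data in item response theory. Nguyen and Zhang (2023) proved that a spectral algorithm estimates each of its $m$ item parameters to within $O(\sqrt{\log m/(np)})$, when $n$ people each answer each item with probability $p$. Their proof builds on an earlier $\ell_2$ theory of the algorithm, which uses eigenvector perturbation and a spectral gap estimate.

We give a short, self-contained proof that needs none of this theory. It evaluates the stationarity equation at the worst-estimated item and then applies two scalar tail bounds. The argument also weakens the assumption $mp\gtrsim\log n$ to $mp\ge1$ and improves the dependence on the parameter ranges.

## 1 INTRODUCTION

Item response theory relates the answers that people give to latent traits of the people and of the questions. In the model of Rasch (1960), person $l$ has an ability $\theta^*_l$, item $i$ has a difficulty $\beta^*_i$, and the response $X_{li}\in\{0,1\}$ satisfies
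$$
\Pr(X_{li}=1)=\frac{e^{\theta^*_l}}{e^{\theta^*_l}+e^{\beta^*_i}}. \tag{1}
$$
The spectral algorithm of Nguyen and Zhang (2022) estimates $\beta^*$ from the stationary distribution of a Markov chain on the items.

**Entrywise Error Guarantee.** To select the best items reliably, one needs every coordinate of the estimate to be accurate. Theorem 3.1 of Nguyen and Zhang (2023) provides this guarantee at a rate that is minimax optimal up to a logarithmic factor.

**The Existing Proof.** The original proof, which is the only one we know of, expresses the error at an item through four terms. One of them involves the errors at all other items and is bounded by the $\ell_2$ error. That step requires an operator norm estimate and three results from Nguyen and Zhang (2022): an eigenvector perturbation inequality, a spectral gap bound, and a concentration bound in Euclidean norm. The proof also conditions on every person answering about $mp$ items, which is why it assumes $mp\gtrsim\log n$.

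**Our Contributions.**

- In Section 3.1, we obtain the entrywise bound without any $\ell_2$ estimate. At the item with the largest relative error, the contributions of all other items have the same sign, so we never need to bound their sizes. The proof also needs no conditioning on who answered which item, and it covers all values of $mp$ at once.
- In Section 3.2, we deduce the top-$K$ recovery guarantee under the weaker assumptions.

Complete proofs are in Appendix A.

## 2 PROBLEM SETUP & THE SPECTRAL ALGORITHM

There are $n$ people and $m\ge2$ items. All parameters lie in fixed bounded intervals, and $\sum_i\beta^*_i=0$. The response $X_{li}$ follows (1) and is observed when $A_{li}=1$, where $A_{li}\sim\mathrm{Bernoulli}(p)$. All the variables $A_{li}$ and $X_{li}$ are independent. Put
$$
\kappa=\max_i\beta^*_i-\min_i\beta^*_i,\qquad
\gamma=\min_{l,\ i\ne j}\mathbb E[X_{li}(1-X_{lj})].
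$$
The fixed ranges bound both $\kappa$ and $1/\gamma$. As in Nguyen and Zhang (2023), quantities that depend only on these two are treated as constants.

**The Spectral Algorithm.** The estimate $\beta$ is computed in three steps.

1. Form the pairwise differential measurements
$$Y_{ij}=\sum_{l=1}^nA_{li}A_{lj}X_{li}(1-X_{lj}).$$
Note that $Y_{ii}=0$.
2. Compute the stationary distribution $\pi$ of the chain that moves from $i$ to $j\neq i$ with probability $Y_{ij}/d$ and otherwise stays at $i$. Here $d$ is any number large enough to make this a Markov chain. Equivalently, $\pi$ is a probability vector with
$$
\pi_i\sum_jY_{ij}=\sum_j\pi_jY_{ji}\qquad\text{for all }i. \tag{2}
$$
3. Return $\beta_i=\log\pi_i-\frac1m\sum_k\log\pi_k$.

Write $Y_{\min}=\min_{i\ne j}Y_{ij}$. If $Y_{\min}>0$, the chain is irreducible, so $\pi$ is unique and positive and $\beta$ is well defined. The target of $\pi$ is the vector $\pi^*_i=e^{\beta^*_i}/\sum_ke^{\beta^*_k}$, which Step 3 maps to $\beta^*$.

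## 3 ELEMENTARY ANALYSIS OF THE SPECTRAL ALGORITHM

### 3.1 Entrywise Error Bound

Define
$$
\rho=\min\{1,mp\},\qquad N=np\rho,\qquad C_1=(64e^{\kappa}/\gamma)^2,\qquad C=128e^{\kappa}/\gamma .
$$

**Theorem 3.1.** *Let $L\ge\log m$ and suppose that $np^2\ge C_1L$. With probability at least $1-3e^{-10L}$, the spectral estimate is well defined and*
$$
\|\beta-\beta^*\|_\infty\le C\sqrt{L/N}.
$$
*In particular, if $np^2\ge C_1\log m$ and $mp\ge1$, then with probability at least $1-3m^{-10}$,*
$$
\|\beta-\beta^*\|_\infty\le \frac{C\sqrt{\log m}}{\sqrt{np}}. \tag{3}
$$

Theorem 3.1 of Nguyen and Zhang (2023) asserts (3) with probability $1-O(m^{-10})-O(n^{-10})$, assuming $np^2\ge C_1\log m$ and $mp\ge C_2\log n$ for suitable constants. It follows from the above with $C_2=1$, since the first assumption forces $\log n\ge1$.

The constants also improve. In their explicit version, the sample size condition contains the factor $e^{6\kappa}/\gamma^4$, and the leading error term contains $e^{2\kappa}/\gamma$. Here these become $e^{2\kappa}/\gamma^2$ and $e^\kappa/\gamma$. Moreover $N\ge np^2$, so the choice $L=\max\{\log m,\log(np^2)\}$ recovers, up to constants, the separate bound that they prove for small $m$.

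The proof rests on the residual of $\pi^*$ in Equation (2),
$$
R_i=\sum_j\big(\pi^*_jY_{ji}-\pi^*_iY_{ij}\big),
$$
and on the deterministic inequality
$$
\max_i\left|\frac{\pi^*_i}{\pi_i}-1\right|\le\frac{\|R\|_\infty}{Y_{\min}}. \tag{4}
$$
Each $R_i$ and each $Y_{ij}$ is a sum of $n$ independent terms, one per person. For $mp\geq 1$, scalar tail bounds give $\|R\|_\infty\lesssim p\sqrt{np\log m}$ and $Y_{\min}\gtrsim np^2$. Their quotient is the rate in (3). The residual already appears in the original proof, where $R_i/d$ is the sum of the terms called $I_3^{(i)}$ and $I_4^{(i)}$. Inequality (4) replaces the rest of that decomposition and the $\ell_2$ theory behind it.

The idea behind (4) is classical. Examining an extreme ratio of two positive vectors is the device of Collatz (1942) and Wielandt (1950); see also Elsner et al. (1982) on perturbed Perron vectors. Simons and Yao (1999) use extreme ratios to prove uniform consistency of maximum likelihood in the Bradley–Terry–Luce (BTL) model. One can also read (4) as Doeblin's minorization argument for the time-reversed chain, and so as an entrywise relative of the bound of Seneta (1988). The entrywise bounds of O'Cinneide (1993) and Thiede et al. (2015) are stated in terms of the sizes of the individual transition errors. They therefore do not use the cancellation within $R_i$ that gives the rate (3).

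Other entrywise analyses handle sparser data, but concern different estimators. Chen et al. (2019) analyze spectral ranking under the BTL model by a leave-one-out argument. For the Rasch model, Yang and Ma (2024) split each person's responses into disjoint pairs, which yields independent comparisons, and then maximize the likelihood. Yang and Ma (2026) apply spectral ranking to these disjoint pairs and obtain the rate $\sqrt{\log^3m/(np)}$ by iterating a bound on the level sets of the error. The algorithm studied here uses all overlapping pairs, so those results do not apply to it directly.

### 3.2 Top-$K$ Recovery Guarantee

Let $\Delta_K>0$ be the difference between the $K$-th and $(K+1)$-th largest entries of $\beta^*$. An entrywise error below $\Delta_K/2$ cannot exchange two items across this gap. This is the reduction used by Nguyen and Zhang (2023), and it now gives the following extension of their Theorem 3.2.

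**Theorem 3.2.** *Suppose that $np^2\ge C_1\log m$, $mp\ge1$ and $np>4C^2\log m/\Delta_K^2$. With probability at least $1-3m^{-10}$, the $K$ largest entries of $\beta$ and of $\beta^*$ belong to the same items.*

## 4 CONCLUSION

The entrywise guarantee for the spectral algorithm follows from one stationarity equation and two scalar tail bounds. Like the original theorem, our argument needs $np^2\gtrsim\log m$, which ensures that every pair of items is compared. It does not cover sparser designs, and it does not recover the logarithm-free $\ell_2$ bound of Nguyen and Zhang (2022). It would be interesting to find equally short arguments for both.

## A Proofs of the Entrywise and Top-$K$ Guarantees

### A.1 Preliminaries

The definition of $\kappa$ gives $\pi^*_i\le e^\kappa/m$. For $i\ne j$, Equation (1) gives
$$
e^{\beta^*_i}\,\mathbb E[X_{li}(1-X_{lj})]=\frac{e^{\theta^*_l+\beta^*_i+\beta^*_j}}{(e^{\theta^*_l}+e^{\beta^*_i})(e^{\theta^*_l}+e^{\beta^*_j})}.
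$$
The right side is symmetric in $i$ and $j$. This yields the reversibility identity on which the algorithm is based:
$$
\pi^*_i\,\mathbb E[X_{li}(1-X_{lj})]=\pi^*_j\,\mathbb E[X_{lj}(1-X_{li})]. \tag{5}
$$

We also use the Chernoff bound: a sum $S$ of independent Bernoulli variables satisfies $\Pr(S\le\mathbb ES/2)\le e^{-\mathbb ES/8}$ (Mitzenmacher and Upfal, 2005, Theorem 4.5).

### A.2 Deterministic Entrywise Analysis

**Lemma A.1.** *If $Y_{\min}>0$, then (4) holds.*

*Proof.* Let $u_j=\pi^*_j/\pi_j$. Multiplying (2) by $u_i$ gives $\pi^*_i\sum_jY_{ij}=u_i\sum_j\pi_jY_{ji}$, so
$$
R_i=\sum_j\pi_jY_{ji}\,(u_j-u_i).
$$
Choose $i$ to maximize $|u_i-1|$. Then $u_i$ is the largest or the smallest entry of $u$, so the differences $u_j-u_i$ are all $\le 0$ or all $\ge0$. The difference for $j=i$ is zero. Since $\sum_j\pi_ju_j=\sum_j\pi_j=1$,
$$
|R_i|\ge Y_{\min}\Big|\sum_j\pi_j(u_j-u_i)\Big|=Y_{\min}\,|1-u_i|.\qquad\square
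$$

### A.3 Two Tail Bounds

In this subsection we assume, as in Theorem 3.1, that $L\ge\log m$ and $np^2\ge C_1L$. Note that $N=\min\{np,\,mnp^2\}\ge np^2\ge C_1L$.

**Lemma A.2.** *With probability at least $1-e^{-10L}$, we have $Y_{\min}\ge\gamma np^2/2$.*

*Proof.* For $i\neq j$, $Y_{ij}$ is a sum of independent Bernoulli variables with $\mathbb EY_{ij}\ge\gamma np^2\ge96L$. By the Chernoff bound and a union bound, the failure probability is at most $m^2e^{-12L}\le e^{-10L}$. $\square$

**Lemma A.3.** *With probability at least $1-2e^{-10L}$, we have $\|R\|_\infty\le16e^\kappa np^2\sqrt{L/N}$.*

*Proof.* Fix $i$ and group the terms of $R_i$ by person:
$$
R_i=\frac{pe^\kappa}{\rho}\sum_{l=1}^nV_l,\qquad
V_l=\frac{\rho}{pe^\kappa}\,A_{li}\sum_{j\ne i}A_{lj}\Big[\pi^*_jX_{lj}(1-X_{li})-\pi^*_iX_{li}(1-X_{lj})\Big].
$$
The $V_l$ are independent, and they have mean zero by (5). Each bracket is a difference of two numbers in $[0,e^\kappa/m]$. Hence
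$$
|V_l|\le hA_{li}\sum_{j\ne i}A_{lj},\qquad\text{where } h=\frac{\rho}{mp}\le1 .
$$
By convexity, $e^{ax}-1\le(e^a-1)x$ for $x\in[0,1]$. Using this first with $x=h$ and then with $x=\rho$, we obtain
$$
\mathbb Ee^{|V_l|}-1\le p\Big[\big(1+p(e^h-1)\big)^{m-1}-1\Big]\le p\big[e^{(e-1)\rho}-1\big]\le(e^{e-1}-1)\,p\rho\le5p\rho .
$$
For $|t|\le1$, the exponential series gives $e^{tv}\le1+tv+t^2(e^{|v|}-1)$. Therefore
$$
\mathbb E\exp\Big(t\sum_lV_l\Big)\le(1+5p\rho t^2)^n\le e^{5Nt^2}.
$$
Since $L\le N$, we may apply Markov's inequality with $t=\pm\sqrt{L/N}$ to get
$$
\Pr\Big(\Big|\sum_lV_l\Big|>16\sqrt{NL}\Big)\le2e^{5L-16L}=2e^{-11L}.
$$
A union bound over the $m\le e^L$ items finishes the proof, because $(p/\rho)\sqrt{NL}=np^2\sqrt{L/N}$. $\square$

### A.4 Proofs of the Theorems

*Proof of Theorem 3.1.* With probability at least $1-3e^{-10L}$, the conclusions of Lemmas A.2 and A.3 both hold. On this event $Y_{\min}>0$, so $\beta$ is well defined. By Lemma A.1, the ratios $u_i=\pi_i^*/\pi_i$ satisfy
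$$
\max_i|u_i-1|\le\frac{32e^\kappa}{\gamma}\sqrt{\frac LN}\le\frac12,
$$
where the last step uses $N\ge C_1L$. Now $\beta^*_i-\beta_i=\log u_i-\frac1m\sum_k\log u_k$, and $|\log u|\le2|u-1|$ for $u\ge\frac12$. Hence
$$
\|\beta-\beta^*\|_\infty\le4\max_i|u_i-1|\le C\sqrt{L/N}.
$$
If $mp\ge1$, then $N=np$, and taking $L=\log m$ gives (3). $\square$

*Proof of Theorem 3.2.* With probability at least $1-3m^{-10}$, the bound (3) holds, and then $\|\beta-\beta^*\|_\infty<\Delta_K/2$. If $i$ is among the true top $K$ items and $j$ is not, then
$$\beta_i-\beta_j\ge\Delta_K-2\|\beta-\beta^*\|_\infty>0.\qquad\square$$
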